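# The timing gain of finite-state feedback loops with conformant controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformance with precision $(\tau,\varepsilon)$ bounds the differences in time and in value between the outputs of two systems, and allows output values to be reordered. We ask by what factor a feedback loop amplifies $\tau$ when its controller is replaced by the worst conformant one. We answer this for synchronous finite-state loops with deterministic controllers, fixed value tolerances and an infinite horizon. If the plant is deterministic, the worst closed-loop timing error is either infinite for all large $\tau$, or equal to $\kappa\tau+O(1)$ with $\kappa$ a multiple of $1/2$. The gain $\kappa$ is computable, and deciding its finiteness is coNP-complete. If the plant is nondeterministic, the gain still exists and can be approximated, but it may be irrational. If reordering is forbidden, finiteness becomes undecidable and finite errors can grow exponentially.

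## I. Introduction

In Model-Based Design, a closed loop is verified with a **nominal controller** and deployed with a **derived controller**, whose outputs differ in timing and in value. The conformance degree [2] measures both differences. Once it is known for the closed loop, verified properties can be transferred to the deployed loop [3]. Abbas and Fainekos [1] gave sufficient conditions, in terms of simulation functions, for a loop of Open Metric Transition Systems (OMTS) to inherit the conformance of its components.

A designer often knows only that the derived controller will be $(\tau,\varepsilon)$-conformant. This raises a question about the nominal loop alone: *how does the worst closed-loop timing error grow with $\tau$?* One might expect the reordering permitted by conformance to make this hard, since it enlarges the set of derived controllers. For finite-state loops, reordering is what makes the question decidable.

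Section II defines the model and the worst error $G(\tau)$. Time is discrete, controllers are deterministic, value tolerances are fixed, and the designer chooses what is observed of the loop. Section III expresses $G$ through paths in a finite graph. Section IV proves the following results.

| Setting | Is the error finite for all $\tau$? | Growth when finite |
|---|---|---|
| Deterministic plant | coNP-complete | $\kappa\tau+O(1)$ with $2\kappa\in\mathbb N$; all such $\kappa$ occur |
| Nondeterministic plant | decidable | $\kappa\tau+O(\sqrt\tau)$; $\kappa=(3-\sqrt5)/2$ occurs |
| Deterministic plant, no reordering | undecidable | $\Theta(\tau2^\tau)$ occurs |

**Notation.** $\mathbb N=\{0,1,\dots\}$. Signals are indexed by $\mathbb N$. A *factor* of a path is a contiguous part of it, and $|\beta|$ is the number of edges of a path $\beta$. All metrics are written $d$.

## II. Conformance of synchronous systems

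### A. Machines and conformance

A *machine* has a state set, an initial state $q_0$, a nonempty successor set $\delta(q,i)$ for each state $q$ and input letter $i$, and an output map $\langle\cdot\rangle$ into a metric space. An execution on input $i_0i_1\dots$ satisfies $q_{t+1}\in\delta(q_t,i_t)$ and has output $\langle q_0\rangle\langle q_1\rangle\dots$. This is an OMTS whose labels are input letters held for one time step. For a deterministic machine $T$, we write the output as $T(i)$.

**Definition 1 (Conformance).** Signals $x,y$ are *$(\tau,\varepsilon)$-close* if for every $t$ there are $s,s'$ within $\tau$ of $t$ such that $d(x_t,y_s)\le\varepsilon$ and $d(y_t,x_{s'})\le\varepsilon$. We write $T\preceq_{\tau,\varepsilon}T'$ if, on every input, every output of $T$ is $(\tau,\varepsilon)$-close to some output of $T'$.

This is the infinite-horizon form of the notion in [1], [2]. It is symmetric for deterministic machines.

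### B. Feedback interconnection

The controller $C$ is a deterministic machine with states $Q_C$, inputs $U$ and outputs $Y$. The plant $P$ has states $Q_P$, inputs $Y\times W$ and outputs $U$. The loop $C\circ P$ reads the external input $w\in W$ and moves from $(q,p)$ to $(q',p')$, where
$$q'=\delta(q,\langle p\rangle),\qquad p'\in\delta(p,\langle q\rangle,w).$$
Its output is $o(\langle q\rangle,p)$, for a given map $o$ into a finite metric space. The interconnection of [1] corresponds to $|W|=1$ and $o(y,p)=(y,\langle p\rangle)$.

A *finite loop* consists of $C$, $P$ and $o$ with finite state sets and alphabets, together with two tolerances $\varepsilon,\varepsilon'\ge0$. Algorithms receive it as explicit tables with rational distances and tolerances. Our examples and hardness proofs use $\varepsilon=\varepsilon'=0$ and a Boolean $o$.

### C. Problem formulation

A *$\tau$-replacement* is a deterministic machine $C'$, with the alphabets of $C$ and possibly infinitely many states, such that $C'\preceq_{\tau,\varepsilon}C$. For instance, the *delay* $C_k(u)_t=C(u)_{\max(0,t-k)}$ is a $\tau$-replacement when $k\le\tau$.

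**Definition 2 (Worst timing error).** For $\tau\in\mathbb N$, $G(\tau)$ is the least $\theta\in\mathbb N$ such that
$$C'\circ P\preceq_{\theta,\varepsilon'}C\circ P\quad\text{for every $\tau$-replacement }C'.$$
It is $\infty$ if no such $\theta$ exists.

Thus every derived behavior must be close to a nominal one. The function $G$ is non-decreasing, and our problem is to determine its growth.

### D. An example

The *echo controller* has $U=Y\ni\#$, $|Y|\ge2$, and $C(u)=\#u_0u_1\dots$. With $\varepsilon=0$, a replacement cannot output a letter before $C$ first does, because the input might continue without that letter. It must output the letter at most $\tau$ steps after $C$ first does.

Let $Y=\{\#,1,\dots,m\}$. The plant sends $\#$ at time 0 and then passes through stages $1,\dots,m$. In stage $j$ it sends $j$ until it receives $j$. Afterwards it sends $\#$. The loop output is 1 at time 0, is 0 during the stages, and then alternates. It is therefore $1\,0^L(10)^\omega$ for some $L$.

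Nominally $L=2m$. With a replacement, $2m\le L\le m(\tau+2)$, and $C_\tau$ attains the maximum. The nominal 1 nearest the middle of the derived block of zeros is the hardest letter to match. Hence
$$G(\tau)=\tfrac m2\tau+O(1).\tag{1}$$

## III. From conformant controllers to admissible runs

### A. Admissible runs

We first eliminate the quantifier over $C'$. Let $\Gamma$ be the graph on $Q_C\times Q_P$ with an edge $e=(q,p,y,w,p')$ from $(q,p)$ to $(\delta(q,\langle p\rangle),p')$ for all $y\in Y$, $w\in W$ and $p'\in\delta(p,y,w)$. Put
$$x(e)=\langle q\rangle,\qquad y(e)=y,\qquad z(e)=o(y,p).$$
Here $x$ is what $C$ would send, and $y$ is what the plant receives.

A *run* is a path from the initial vertex. A path is *nominal* if $x=y$ along it. A *companion* of a run is a nominal run with the same external input.

A letter $y$ is *inevitable* at $q$ if every execution of $C$ from $q$ has an output within $\varepsilon$ of $y$. Such an output then occurs in fewer than $|Q_C|$ steps, since otherwise a cycle would avoid it. Each edge $e$ makes two *demands*:

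- $A(e)=\{f: d(y(f),x(e))\le\varepsilon\}$.
- $B(e)$ is the set of all edges if $y(e)$ is inevitable at the controller state of $e$. Otherwise $B(e)=\{f:d(x(f),y(e))\le\varepsilon\}$.

**Definition 3.** An infinite run $e_0e_1\dots$ is *$\tau$-admissible* if, for every $t$, the set $A(e_t)$ contains some $e_s$ with $|s-t|\le\tau$, and $B(e_t)$ contains some $e_s$ with $t-\tau\le s\le t$.

**Proposition 1.** *Let $\tau\ge|Q_C|$.*

*(a) An infinite run is $\tau$-admissible if and only if its $(w,p,y)$ components come from an execution of $C'\circ P$ for some $\tau$-replacement $C'$.*

*(b) A run of finite length $\ell$ extends to a $\tau$-admissible run if and only if all its $B$-demands, and its $A$-demands at times $t<\ell-\tau$, are met inside it.*

*Proof.* (a) Put $u_t=\langle p_t\rangle$, so that $x=C(u)$.

Suppose $y=C'(u)$. Closeness gives the $A$-demands. If the $B$-demand at $t$ failed, then $y_t$ would not be inevitable at $q_t$. We could then change $u$ from time $t$ on so that no output of $C$ from time $t$ on is within $\varepsilon$ of $y_t$. This changes neither $y_t$ nor $x_0,\dots,x_t$, and leaves $y_t$ unmatched, a contradiction.

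Conversely, given an admissible run, define
$$C'(u')_t=\begin{cases}y_t&\text{if $u'$ agrees with $u$ before time $t$,}\\ C_\tau(u')_t&\text{otherwise.}\end{cases}$$
This is a machine whose states are finite input words. Fix $u'$, and let $r\le\infty$ be the first time at which it differs from $u$.

An output of $C'$ at a time $t\le r$ is matched because of its $B$-demand, either in the past or by inevitability. Later outputs are matched by construction. An output of $C$ at time $s$ is matched at time $s+\tau$ if $s+\tau>r$, and through its $A$-demand otherwise.

(b) Necessity is clear. For sufficiency, extend the run by choosing $y_t=x_{\max(0,t-\tau)}$ for all $t\ge\ell$. This meets all remaining demands. ∎

Consequently, $G(\tau)\le\theta$ exactly when every $\tau$-admissible run has a companion whose $z$-signal is $(\theta,\varepsilon')$-close to its own.

### B. Shortening and stretching

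Two nonempty finite paths are *similar* if they have the same first vertex, the same last vertex and the same edges, and these edges first occur in the same order. Similarity is compatible with concatenation.

The next lemma holds in any graph with $N$ edges, no dead ends, and demands as in Definition 3.

**Lemma 1.**

*(a) Every nonempty finite path is similar to one of length at most $N^2$.*

*(b) For every real $L\ge3N^2$, every finite path of length at least $N$ is similar to one with length in $(L-N,L]$.*

*(c) Cut a $\tau$-admissible run into finite blocks, and replace each block by a similar path. Suppose that the blocks met by any one interval of diameter at most $\tau$ have total new length at most $\tau'$. Then the new run is $\tau'$-admissible.*

*Proof.* (a) Write the path as $f_1\alpha_1\cdots f_k\alpha_k$, where the $f_i$ are the first occurrences of edges, and erase all cycles inside each $\alpha_i$. Then $k\le N$ and $|\alpha_i|<N$.

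(b) Write the path as $\alpha\gamma\alpha'$, with $\gamma$ closed and $1\le|\gamma|\le N$. Shorten $\alpha$ and $\alpha'$ by (a), and repeat $\gamma$ as needed.

(c) Consider an occurrence of $e$ in the new block $i$, and one of its demands. At the first occurrence of $e$ in the old block $i$, that demand was met by an edge $f$ of some block $j$. The new block $j$ contains $f$ and lies within $\tau'$ of our occurrence. For a $B$-demand, either $j<i$, or $j=i$ and $f$ first occurs no later than $e$. Similarity preserves the latter property. ∎

## IV. Compositionality

### A. Deterministic plants

**Theorem 1.** *Consider a finite loop with deterministic plant, and let $N=|Q_C|^2|Q_P|^2|Y||W|$. Exactly one of the following holds.*

*(i) $G(\tau)=\infty$ for all $\tau\ge12N^2$. In this case we put $\kappa=\infty$.*

*(ii) There is $\kappa\in\{0,\frac12,1,\dots,2N\}$ such that, for all $\tau\ge12N^2$,*
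$$\kappa(\tau-8N^2)\le G(\tau)\le\kappa(\tau+2N+1)+N.\tag{2}$$

We call $\kappa$ the *timing gain*. By (1), every positive multiple of $1/2$ is the gain of some loop, and a constant $o$ gives gain 0. The condition $\kappa<\infty$ is necessary and sufficient for $G$ to be finite everywhere.

The idea of the proof is that an error slightly above $(m-1)\tau/2$ leaves room for several cycles that can be stretched almost independently. Stretching them raises the error to nearly $m\tau/2$.

Since $P$ is deterministic, each run has exactly one companion. In this subsection we pair each edge with the simultaneous edge of the companion, whose output we call $\bar z$. The resulting graph has $N$ edges and inherits the demands of $\Gamma$. Define
$$M_1(e)=\{f:d(z(e),\bar z(f))\le\varepsilon'\},\qquad M_2(e)=\{f:d(\bar z(e),z(f))\le\varepsilon'\}.$$
A run has a *hole of radius $r$ at $t$* if, for $M=M_1(e_t)$ or for $M=M_2(e_t)$, no $e_s$ with $|s-t|\le r$ lies in $M$. For $\tau\ge N$ and $r\in\mathbb N$, we have $G(\tau)>r$ exactly when some $\tau$-admissible run has a hole of radius $r$.

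**Lemma 2 (Rounding).** *Let $m\ge1$ and $\tau\ge N$, and suppose that*
$$G(\tau)>r_m(\tau):=(m-1)(\lceil\tau/2\rceil+N)+N.$$
*Then for every $\tau'\ge12N^2$, some $\tau'$-admissible run has a hole of radius at least $\frac m2(\tau'-8N^2)$, at a time at most $3m\tau'$.*

*Proof.* Take a $\tau$-admissible run with a hole of radius $r_m(\tau)$ at $t$, avoiding the set $M$. Put $h=\lceil\tau/2\rceil+N$. For each $j\in\{m-1,m-3,\dots\}$ with $j\ge0$, form the two *windows*
$$t+[jh+1,\,jh+N]\quad\text{and}\quad t-[jh+1,\,jh+N].$$
Give them weight 1 if $j>0$, and weight $\frac12$ if $j=0$. All windows are within $r_m(\tau)$ of $t$, and the weights on each side sum to $m/2$. Discard the windows that contain a negative time.

Distinct windows are more than $\tau$ apart, except for the two with $j=0$. So an interval of diameter at most $\tau$ meets windows of total weight at most 1.

Cut the run into the following blocks: the windows, the singleton $\{t\}$, the maximal remaining finite intervals, and pieces of length $\tau$ after the last window. Apart from windows, at most four blocks are shorter than $\tau$, namely $\{t\}$, its two neighbors and the first block. An interval of diameter at most $\tau$ meets at most two blocks of length at least $\tau$. It therefore meets at most six blocks that are not windows.

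Let $L=\tau'-6N^2\ge6N^2$. By Lemma 1(b), replace each window of weight $\mu$ by a similar path with length in $(\mu L-N,\mu L]$. Keep $\{t\}$, and replace every other block by a similar path of length at most $N^2$. By Lemma 1(c), the new run is $\tau'$-admissible.

The blocks from $t$ through the last window still avoid $M$. The windows among them have total length at least
$$mL/2-mN\ge\tfrac m2(\tau'-8N^2).$$
The same holds on the left if no window was discarded. If one was, the whole prefix up to $t$ avoided $M$, and it still does. Finally, at most $3m$ blocks precede $\{t\}$, and each has new length at most $\tau'$. ∎

The next lemma identifies what makes the error infinite. Call a factor of a $\tau$-admissible run *self-sustaining* if it has length at least $\tau$, and its edge set $F$ is strongly connected and meets both $A(e)$ and $B(e)$ for every $e\in F$.

**Lemma 3.** *If $G(\tau)>2N\tau+1$ for some $\tau\ge N$, then $G(\tau')=\infty$ for some $\tau'$.*

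*Proof.* We claim that a factor with $n$ distinct edges, and with no self-sustaining factor, has length at most $2\tau n$. We use induction on $n$, the case $n=0$ being trivial. Let $F$ be the edge set of the factor.

- Suppose some $e\in F$ lies on no cycle in $F$. Then $e$ occurs once, and the parts before and after it share no edge. By induction, the length is at most $2\tau(n-1)+1$.
- Suppose $F$ misses $A(e)$ or $B(e)$ for some $e\in F$. Then $e$ occurs only in the first $\tau$ or the last $\tau$ positions. Delete those positions and apply induction.
- Otherwise $F$ has both properties in the definition, so the length is less than $\tau$.

Now take a hole of radius $r=2N\tau+1$ at $t$, avoiding $M$. By the claim, there is a self-sustaining factor in $[t+1,t+r]$. If $t\ge r$, choose another in $[t-r,t-1]$. If $t<r$, the whole prefix already avoids $M$.

After each chosen factor $\beta$, insert $k\ge1$ copies of a closed path $\gamma$ that uses exactly the edges of $\beta$. The hole now has radius at least $k$. It remains to meet all demands within a distance independent of $k$.

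The demands of an inserted edge are met in the preceding copy of $\gamma$, or in $\beta$. Suppose that an old edge and the edge meeting its demand are separated by the insertion after $\beta$. Since $|\beta|\ge\tau$, the earlier of the two lies in $\beta$, so only this insertion separates them. If the earlier one is the edge meeting the demand, it reappears in the last copy of $\gamma$. Otherwise the demand is an $A$-demand of an edge of $\beta$, and it is met in the first copy.

So the new run is $\tau'$-admissible for every $k$, where $\tau'$ is the largest value of $\tau+|\beta|+2|\gamma|$ over the chosen factors. ∎

*Proof of Theorem 1.* Let $m^*$ be the supremum of those $m\in\mathbb N$ for which
$$G(\tau')\ge\tfrac m2(\tau'-8N^2)\quad\text{for all }\tau'\ge12N^2.$$
If $m^*=\infty$, then (i) holds. Otherwise Lemma 2, with $m=m^*+1$, gives $G(\tau)\le r_{m^*+1}(\tau)$ for all $\tau\ge N$. This proves (2) with $\kappa=m^*/2$. In particular $G$ is finite everywhere. Lemma 3 then gives $G(\tau)\le2N\tau+1$ for all $\tau\ge N$, so $\kappa\le2N$. ∎

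**Replacing both components.** Suppose that, as in [1], the plant is also replaced, by a deterministic machine with the same time tolerance $\tau$, and that the loop output depends only on the two exchanged signals. Let edges also record the letter received by the controller. Proposition 1 then applies to each side, giving four demands per edge. The number of demands played no role above, so Theorem 1 holds with $N|U|$ in place of $N$.

**Theorem 2.** *For finite loops with deterministic plant, deciding whether $\kappa<\infty$ is coNP-complete. The gain $\kappa$ is computable in polynomial time with $O(\log N)$ queries to an NP oracle.*

*Proof.* Let $\tau^*=52N^3$ and $1\le m\le4N+1$. Since $\tau^*/2>m(4N^2+N)$, we have
$$\tfrac m2(\tau^*-8N^2)>r_m(\tau^*).$$
By Theorem 1 and Lemma 2, $\kappa\ge m/2$ therefore holds if and only if $G(\tau^*)>r_m(\tau^*)$. In that case Lemma 2, with $\tau=\tau'=\tau^*$, gives a hole of radius $r_m(\tau^*)$ at a time at most $3m\tau^*$.

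The prefix containing this hole has polynomial length. Proposition 1(b) lets us check it in polynomial time, since inevitability is a cycle test in $C$. So the question whether $\kappa\ge m/2$ is in NP, and binary search finds $\kappa$. Taking $m=4N+1$ tests whether $\kappa=\infty$.

For hardness, take a CNF formula with $n$ variables and at least one clause. Use the echo controller on the literals and $\#$. At times $i=1,\dots,n$, the plant sends a literal of variable $i$, selected by the external input. At all other times it sends $\#$. At time $n+1+j$ it checks that it receives a literal of clause $j$. The loop output turns from 0 to 1 if all checks succeed.

The nominal loop receives $\#$ during the checks, so it always outputs 0. A replacement can only return selected literals. Hence $G\equiv0$ if the formula is unsatisfiable. If it is satisfiable, select a satisfying assignment, and let $y$ equal $x$ except for a true literal at each check. This run is admissible for large $\tau$, so $\kappa=\infty$. ∎

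### B. Nondeterministic plants

A run now has many companions, and only the closest one counts. Rounding fails in this setting, but a weaker scaling argument survives.

**Theorem 3.** *For every finite loop, either $G(\tau)=\infty$ for all large $\tau$, or $G(\tau)=\kappa\tau+O(\sqrt\tau)$ for some real $\kappa\ge0$. One can decide which case holds, and in the second case compute $\kappa$ to any given accuracy.*

We use one external result [6, Thm. 2.1]. Let $\varphi$ be a monadic second-order (MSO) sentence on finite words that may also contain predicates $|X|\le\theta$ under an even number of negations. Then it is decidable whether some $\theta\in\mathbb N$ makes $\varphi$ true on all words.

*Proof.* We work in $\Gamma$. The *type* of a nonempty finite path consists of its similarity class and the set of similarity classes of all nominal paths, from any vertex, with the same external input. The type of a concatenation depends only on the types of its parts. Let $K\ge|Q_C|$ be a computable bound on the number of types.

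In a path longer than $K$, two of the first $K+1$ nonempty prefixes have the same type. The factor between them can be deleted or repeated without changing the type. So every type has a representative of length at most $K$. Moreover, for every real $L\ge2K$, a path longer than $K$ has the type of a path with length in $(L-K,L]$.

*Scaling.* Suppose that every path of length $s$ has the type of a path with length in $[\ell_1,\ell_2]$, where $\ell_1>0$. We claim that, for $\tau,\tau'\ge K$,
$$\tau'\ge(\tau/s+2)\ell_2\quad\Longrightarrow\quad G(\tau)\le s\,\bigl(G(\tau')/\ell_1+2\bigr).\tag{3}$$
We may assume that $G(\tau')$ is finite. Cut a $\tau$-admissible run into blocks of length $s$, and replace each by such a path. By Lemma 1(c) the result is $\tau'$-admissible, so it has a companion with timing error at most $G(\tau')$.

Cut that companion at the same places. By equality of types, each piece is similar to a nominal path that carries the external input of the original block. These paths form a companion of the original run. Neither substitution changes the set of outputs in a block, and a matched pair of outputs spans at most $G(\tau')/\ell_1+2$ blocks. This proves (3).

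*Convergence.* If $G(3K)=\infty$, the first case of the theorem holds. Otherwise put $c=G(3K)+2$ and $g(\tau)=G(\tau)/\tau$. Taking $s=\tau$, $\ell_1=1$ and $\ell_2=K$ in (3) gives $g(\tau)\le c$ for $\tau\ge K$.

Now let $n\ge4$ and $\tau,\tau'\ge Kn^2$. Take $s=\lceil\tau/n\rceil$, $\ell_2=\tau'/(n+2)$ and $\ell_1=\ell_2-K$. Then $s>K$ and $\ell_2\ge(n-2)K$, so (3) gives
$$g(\tau)\le\Bigl(1+\frac1n\Bigr)\Bigl(\frac{(n+2)(n-2)}{n(n-3)}\,g(\tau')+\frac2n\Bigr)\le g(\tau')+\frac{13c}{n}.$$
By symmetry, $g$ has a limit $\kappa$, and $|g(\tau)-\kappa|\le13c/n$ for all $\tau\ge Kn^2$. This gives the error term.

*Effectiveness.* Fix $\tau\ge K$. By König's lemma, $G(\tau)\le\theta$ if and only if every finite prefix of a $\tau$-admissible run has a companion such that all outputs of either run, outside the last $\theta$ positions, are matched in the other within $\theta$ steps.

The prefixes form an effectively regular language by Proposition 1(b), and companions can be quantified in MSO. The conditions "among the last $\theta$ positions" and "within $\theta$ steps" are cardinality bounds that occur positively. So [6] decides whether $G(3K)<\infty$. For fixed $\theta$, the statement is an ordinary MSO sentence. Finite values of $G(\tau)$ are therefore computable, and $g(Kn^2)$ approximates $\kappa$ within $13c/n$. ∎

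The next example shows that Theorem 1 needs determinism.

**Proposition 2.** *Some finite loop with nondeterministic plant has $G(\tau)=\lambda\tau+O(1)$, where $\lambda=(3-\sqrt5)/2$.*

*Proof.* Let $Y=W=\{\mathsf a,\mathsf b,\mathsf c,\mathsf d,\#\}$. The controller ignores its input and outputs $(\mathsf{abcd}\#)^\omega$. In the output of a $\tau$-replacement, any $D=2\tau+5$ consecutive positions contain every letter. Conversely, for $\tau\ge4$, a signal that has every letter within $\tau$ of every time is the output of a $\tau$-replacement.

*The plant.* The plant scans $w$. It checks that the letters $\mathsf b,\mathsf c$ follow the pattern $(\mathsf{bccb})^\omega$. Call their positions $r_1<s_1<r_2<s_2<\cdots$, so that $r_i$ and $s_{i+1}$ are consecutive occurrences of one letter. The plant also maintains
$$\chi=n_{\mathsf d}-n_{\mathsf a}-k,$$
where $n_{\mathsf d}$, $n_{\mathsf a}$ and $k$ count the $\mathsf d$'s, the $\mathsf a$'s and the positions $s_i$ read so far. The scan ends in acceptance when $\chi=4$. It ends in rejection when $\chi=-4$ or the pattern fails. A *slot* is an interval $[r_i,s_i]$, or an interval between consecutive $\mathsf d$'s. Its length is the difference of its endpoints.

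The loop outputs $1010\dots$, except that it outputs 0 while the plant is *dark*. At most once before the scan ends, after reading a $\mathsf d$ or a position $r_i$, the plant may choose to go dark until that slot closes. After rejection it is never dark. After acceptance it is dark forever, unless

1. it has completed a dark slot, or
2. it has never been dark, and $y=w$ on the accepted prefix.

In these two cases it is never dark again.

The scan rejects $(\mathsf{abcd}\#)^\omega$, so case 2 never occurs nominally. A run that avoids case 2 has a companion with the same output, obtained by making the same choices. A run in case 2 is never dark, while each companion is dark during a whole slot or from some time on. Its error is therefore $\sigma/2+O(1)$, where $\sigma$ is the least length of a slot in the accepted prefix.

*Upper bound.* In case 2, let $\ell$ be the length of the accepted prefix. Then
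$$(n_{\mathsf d}-1)\sigma\le\ell,\qquad \ell\le(n_{\mathsf a}+1)D,\qquad \ell\le k(D-\sigma)+D.$$
The last inequality follows from $r_1\le D-\sigma$, from $r_{i+1}\le s_{i+1}-\sigma\le r_i+D-\sigma$ for $i<k$, and from $\ell\le r_k+D$. If $k=0$, it holds because $\mathsf c$ has not occurred.

At acceptance, $n_{\mathsf d}-1=(n_{\mathsf a}+1)+(k+2)$. Hence $\ell/\sigma\ge2\ell/D$, that is, $\sigma\le D/2$. It follows that $\ell\le(k+2)(D-\sigma)$, and so
$$\frac1\sigma-\frac1D-\frac1{D-\sigma}\ge0.$$
The left side decreases in $\sigma\in(0,D)$ and vanishes at $\lambda D$. Thus $\sigma\le\lambda D$, and $G(\tau)\le\lambda\tau+O(1)$.

*Lower bound.* For large $\tau$, let $D_0\le2\tau$ and $\sigma_0<\lambda D_0$ be the largest such multiples of 4. For $j\in\mathbb N$, place $\mathsf a$ at $1+jD_0$ and $\mathsf d$ at $2+j\sigma_0$, and set
$$r_{j+1}=j(D_0-\sigma_0),\qquad s_{j+1}=r_{j+1}+\sigma_0.$$
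These positions are distinct. Fill the others with $\#$, and use the resulting signal as both $w$ and $y$. Every letter occurs within $\tau$ of every time.

At time $t$, the value of $\chi$ is within 3 of
$$t\,\Bigl(\frac1{\sigma_0}-\frac1{D_0}-\frac1{D_0-\sigma_0}\Bigr),$$
and the coefficient of $t$ is positive. So the scan accepts. Every slot has length $\sigma_0=2\lambda\tau-O(1)$, which gives $G(\tau)\ge\lambda\tau-O(1)$. ∎

### C. Order-preserving conformance

Say that $x,y$ are $(\tau,\varepsilon)$-close *in order* if there is an infinite sequence of pairs $(s,t)$, starting at $(0,0)$ and advancing by $(1,0)$, $(0,1)$ or $(1,1)$, along which $|s-t|\le\tau$ and $d(x_s,y_t)\le\varepsilon$. This is a discrete-time form of Skorokhod closeness [9]. Define $G^\uparrow$ as in Definition 2, using closeness in order for both the controller and the loop.

**Theorem 4.** *The following hold for finite loops with deterministic plant, $|W|=1$ and $\varepsilon=\varepsilon'=0$.*

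*(a) From a Turing machine $\mathcal M$, one can construct a loop with $G^\uparrow\equiv0$ if $\mathcal M$ does not halt on the empty tape, and with $G^\uparrow(\tau)=\infty$ for all large $\tau$ if it does.*

*(b) Some loop has $G^\uparrow(\tau)=\Theta(\tau2^\tau)$.*

Under Definition 1, the demands depend only on which letters occur in a time window. Once order is preserved, a delayed controller stores a word reliably, and the plant can use it as a tape.

*Proof.* A *ring machine* has a deterministic finite control and a circular tape of $n\ge2$ cells over an alphabet $\Sigma$. Initially the head is on a marker, and the other cells are blank. Each step rewrites the current cell and advances the head by one cell. Such a machine can simulate a Turing machine until space runs out, spending one revolution on each left move.

Given a ring machine, use the echo controller on $(\Sigma\times\{0,1\})\cup\{\#\}$. The plant sends $u_t=(g_t,\,t\bmod2)$, where $g_0$ is the marker and the later symbols are chosen as follows.

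- While $y_t=\#$, the symbol $g_{t+1}$ is blank.
- From the first time $t_0$ with $y_{t_0}\ne\#$, the plant performs one step of the ring machine on the symbol in $y_t$, and $g_{t+1}$ is the symbol written.
- If $y_t\in\{y_{t-1},\#\}$ at some time $t>t_0$, the plant aborts instead. After halting or aborting, all further symbols are blank.

Consecutive letters of $x=C(u)$ are distinct. So closeness in order forces $y_t=x_{\rho(t)}$, where $\rho(0)=0$, $\rho(t+1)-\rho(t)\in\{0,1\}$ and $t-\rho(t)\le\tau$. Hence $1\le t_0\le\tau+1$, and $y_{t_0+j}=u_j$ until the plant halts or aborts.

Step $j$ of the simulation thus reads $g_j$ and writes $g_{j+t_0+1}$. This is exactly the computation on $n=t_0+1$ cells. Each $n\in[2,\tau+2]$ is realized without aborting by the delay $C_{n-2}$, and the nominal loop has $n=2$.

(a) Let the ring machine reject if $n=2$. Otherwise let it simulate $\mathcal M$, accept if $\mathcal M$ halts, and reject if space runs out. The loop outputs 1 after acceptance and 0 otherwise. The nominal output is $0^\omega$. If $\mathcal M$ does not halt, every derived output is also $0^\omega$. If it halts, a long enough delay produces a 1.

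(b) Let the ring machine increment an $(n-1)$-bit counter once per revolution, and halt on overflow. This takes $\Theta(n2^n)$ steps. The loop outputs 1 after halting or aborting, and 0 before. The timing error between $0^i1^\omega$ and $0^j1^\omega$ is $|i-j|$ for $i,j\ge1$. The nominal switching time is constant, and the latest derived switching time is $\Theta(\tau2^\tau)$. ∎

## V. Related works

The closest work is that of Abbas and Fainekos [1], from which we take the interconnection and the composition problem. Their conditions concern general OMTS, are sufficient only, and require simulation functions for the derived components. Our results concern a smaller class, assume only conformance, and determine the optimal gain. Kido, Sedwards and Hasuo [12] bound the errors caused by switching delays under incremental stability. Conformance with and without order preservation are compared in [4], [9].

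Henzinger, Otop and Samanta [11] study whether a timed transducer has a given Lipschitz constant for accumulated distances. Their decidability results for delay and Skorokhod distances assume a fixed bound on the delay. Here the distance is a supremum, the perturbation is fed back, and the bound is the variable.

Cutting time into blocks of adjustable length is the method of Kupferman, Piterman and Vardi for prompt assume-guarantee reasoning [13], and of the theory of regular temporal cost functions [8]. The linear bound and the decidability in Theorem 3 apply these ideas together with [6]. Those methods lose at least a constant factor, so they do not determine $\kappa$. The nearest analogue of our approximation result is the approximate comparison of distance automata [7]. To our knowledge, the rounding lemma and the resulting half-integer law are new, as are the complexity classification and the separation between the two notions of conformance.

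The decomposition in Lemma 3 follows the treatment of strong fairness by Emerson and Lei [10]. The use of an ordered channel as a tape, on which Theorem 4 rests, is classical for communicating machines [5].

## VI. Conclusions

For a deterministic synchronous finite-state loop, one computable number in $\frac12\mathbb N\cup\{\infty\}$ determines the worst timing error of a conformant replacement, for all large $\tau$ and up to an additive constant. With a nondeterministic plant the gain still exists, but it need not be rational. With order-preserving conformance, even finiteness of the error is undecidable.

We have not treated continuous state spaces or dense time. We also leave open whether the gain of a loop with nondeterministic plant can be compared exactly with a given rational number.

## References

[1] H. Abbas and G. Fainekos. Towards composition of conformant systems. arXiv:1511.05273, 2015.

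[2] H. Abbas, B. Hoxha, G. Fainekos, J. V. Deshmukh, J. Kapinski, and K. Ueda. Conformance testing as falsification for cyber-physical systems. arXiv:1401.5200, 2014.

[3] H. Abbas, H. Mittelmann, and G. Fainekos. Formal property verification in a conformance testing framework. In *MEMOCODE*, 2014.

[4] S. Biewer, R. Dimitrova, M. Fries, M. Gazda, T. Heinze, H. Hermanns, and M. R. Mousavi. Conformance relations and hyperproperties for doping detection in time and space. *Logical Methods in Computer Science*, 18(1), 2022.

[5] D. Brand and P. Zafiropulo. On communicating finite-state machines. *Journal of the ACM*, 30(2), 1983.

[6] T. Colcombet. Regular cost functions, part I: logic and algebra over words. *Logical Methods in Computer Science*, 9(3), 2013.

[7] T. Colcombet and L. Daviaud. Approximate comparison of functions computed by distance automata. *Theory of Computing Systems*, 58(4), 2016.

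[8] T. Colcombet, D. Kuperberg, and S. Lombardy. Regular temporal cost functions. In *ICALP*, 2010.

[9] J. V. Deshmukh, R. Majumdar, and V. S. Prabhu. Quantifying conformance using the Skorokhod metric. arXiv:1505.05832, 2015.

[10] E. A. Emerson and C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Science of Computer Programming*, 8(3), 1987.

[11] T. A. Henzinger, J. Otop, and R. Samanta. Lipschitz robustness of timed I/O systems. arXiv:1506.01233, 2015.

[12] K. Kido, S. Sedwards, and I. Hasuo. Bounding errors due to switching delays in incrementally stable switched systems. arXiv:1712.06311, 2017.

[13] O. Kupferman, N. Piterman, and M. Y. Vardi. From liveness to promptness. In *CAV*, 2007.
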